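# The Radius of Convergence of the Gauss–Newton Method and the Two Smallest Singular Values of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We enlarge the convergence ball of the Gauss–Newton method for full rank least squares problems, under the center-Lipschitz and restricted Lipschitz conditions of Argyros, Sharma and Kumar, with constants $L_0\le L$. Let $c$ be the residual norm and $\sigma_1\le\sigma_2$ the two smallest singular values of the Jacobian at the solution, and put $h_k=cL_0/\sigma_k^2$. For $0<h_1<1$ and every prescribed Jacobian, we determine the best radius up to an absolute factor. If $L=L_0$, it lies between $2/3$ and $2$ times $\sigma_1\sqrt{(1-h_1)(1-h_2)}/L_0$, and both constants are sharp. For $L=L_0$ and fixed $\sigma_2/\sigma_1>1$, this exceeds every valid radius that depends only on $\sigma_1,c,L_0$, by an unbounded factor as $h_1\to1$. Under analogous conditions on divided differences, we obtain sufficient radii for three derivative free methods.

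**AMS Subject Classification (2010).** 65H10; 65G99; 49M15

**Keywords.** Local convergence, least squares problems, Gauss–Newton method, optimal radius, singular values, divided differences

## 1 Introduction

Let $\Omega\subseteq\mathbb R^i$ be open and convex, and let $F:\Omega\to\mathbb R^j$, $j\ge i$. A solution $x^*$ of the problem

$$\min_{x\in\Omega}\tfrac12F(x)^TF(x)\tag{1.1}$$

is commonly approximated by an iteration

$$x_{n+1}=x_n-(Q_n^TQ_n)^{-1}Q_n^TF(x_n),\qquad n=0,1,2,\ldots\tag{1.2}$$

With $[\cdot,\cdot;F]$ denoting a divided difference, the four choices treated here are:

*Gauss–Newton method:* $Q_n=F'(x_n)$.

*Secant method:* $Q_n=[x_n,x_{n-1};F]$.

*Three-point method:* $Q_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F]$.

*Kurchatov method:* $Q_n=[2x_n-x_{n-1},x_{n-1};F]$.

Norms are Euclidean or spectral, and $U(x,s)$ is an open ball. Put $c=\|F(x^*)\|$ and $\beta=\|F'(x^*)^+\|$. The main theorem of Argyros, Sharma and Kumar [3, Theorem 5.3] gives the Gauss–Newton method the radius

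$$\frac{2(1-\sqrt2\,c\beta^2L_0)}{(2L_0+L)\beta},\qquad\text{provided that }\sqrt2\,c\beta^2L_0<1,\tag{1.3}$$

where $L_0$ and $L$ are the Lipschitz constants recalled in Section 2. Related radii are found in [1, 4, 6, 7], and the factor $\sqrt2$ comes from Wedin's bound [12]. For $c=0$ and $L=L_0$, the radius (1.3) is optimal [6, 10]. It is also classical that, for a Lipschitz Jacobian, $c\beta^2L_0<1$ gives convergence in some neighborhood of $x^*$ [5, Theorem 10.2.1].

The proof of (1.3) makes the Euclidean error decrease at every step. We allow it to increase, and show that $\|F'(x^*)(x_n-x^*)\|$ decreases after the first step. This brings in the second smallest singular value. Under the same Lipschitz conditions, and with $h_1,h_2$ as in the abstract, we obtain:

$(a_1)$ A radius that is positive whenever $h_1<1$, is never smaller than (1.3), and is strictly larger if $c>0$. For $L=L_0$ it is at least $\frac{2}{3\beta L_0}\sqrt{(1-h_1)(1-h_2)}$.

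$(a_2)$ Optimality of this radius, for $c>0$ and each individual matrix $F'(x^*)$, within a factor $3$ if $L=L_0$ and a factor $20$ if $L>L_0$.

$(a_3)$ Radii for the other three methods that do not deteriorate as $\|F'(x^*)\|$ grows, under the conditions of Section 4.

Section 2 proves convergence of the Gauss–Newton method, Section 3 proves optimality, and Section 4 treats the derivative free methods.

## 2 Local convergence for the Gauss–Newton method

We use the conditions $(G)$:

$(g_1)$ $F$ is continuously differentiable on $\Omega$.

$(g_2)$ $x^*\in\Omega$, the matrix $A=F'(x^*)$ has rank $i$, and $r=F(x^*)$ satisfies $A^Tr=0$.

$(g_3)$ There is $L_0>0$ such that $\|F'(x)-A\|\le L_0\|x-x^*\|$ for $x\in\Omega$.

$(g_4)$ There is $L\ge L_0$ such that, for $x\in U_0=\Omega\cap U(x^*,1/(\beta L_0))$ and $\theta\in[0,1]$,
$$\|F'(x)-F'(x^*+\theta(x-x^*))\|\le(1-\theta)L\|x-x^*\|.$$

$(g_5)$ $c\beta^2L_0<1$.

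Requiring $L\ge L_0$ loses nothing. If $L<L_0$, take $\theta=0$ and replace $\Omega,L_0$ by $U_0,L$.

Let $1/\beta=\sigma_1\le\sigma_2\le\cdots$ be the singular values of $A$, with $\sigma_2=\infty$ if $i=1$. Set

$$h_k=\frac{cL_0}{\sigma_k^2},\quad\varepsilon_k=1-h_k,\quad\ell=\frac L{L_0},\quad\kappa=\frac{\min\{\ell,3\}}2,\quad\nu=\min\{1,\sqrt{\ell^2-1}\}.$$

Define scalar functions on $[0,1)$ by

$$q(t)=\frac{\kappa t(1+t)-\eta+\sqrt{h_1^2+\eta^2}}{1-t^2},\qquad\eta=\eta(t)=\frac{\kappa t^2}{1+t},$$

$$\psi(t)=\sqrt{\frac73t^2+\frac{W(t)}{1-t^2}}+t\sqrt{\frac{\ell^2-1}{3(1-t^2)}},\qquad\varphi=\min\{q,\psi\}.$$

Here, for $t\ge0$, $W(t)\ge h_1^2$ is the larger root of

$$(W-h_1^2)(W-h_2^2)=h_1h_2t^2.\tag{2.1}$$

Note that $\kappa t(1+t)-\eta=\kappa(t^2+t/(1+t))$. Thus $q$ and $\psi$ are continuous and strictly increasing, equal $h_1$ at $0$, and exceed $1$ near $1$. Define $\rho_*$ and $\rho$ by

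$$\varphi(\rho_*)=1,\qquad\rho\,q(\rho)=\rho_*.\tag{2.2}$$

Then $0<\rho\le\rho_*<1$. We shall also use

$$q(t)\le\frac{\kappa t}{1-t}+\frac{h_1}{1-t^2}\le\frac{\kappa t+h_1}{1-t}.\tag{2.3}$$

In the lemmas and in all proofs, we replace $F$ by $x\mapsto\beta^2L_0F(x^*+x/(\beta L_0))$. This only translates and rescales the iterates, and gives

$$x^*=0,\qquad\sigma_1=L_0=1,\qquad L=\ell,\qquad\|r\|=h_1.$$

The first auxiliary result estimates one step. Its second part keeps track of the angle between consecutive errors.

**Lemma 2.1.** *Suppose $\|Q-A\|\le\delta$, where $0<\delta<1$. Then $Q$ has rank $i$. Let $y=x-Q^+F(x)$ and $w=Qx-F(x)+r$.*

*(a) If $\|w\|\le\kappa\delta^2$, then $\|Ay\|\le\delta q(\delta)$.*

*(b) Suppose that $G$ and $\xi$ are measurable, $\Lambda\ge\delta$, and*
$$Q-A=\int_0^1G(s)\,ds,\quad w=\int_0^1\xi(s)G(s)x\,ds,\quad\|G(s)\|\le\Lambda,\quad0\le\xi\le1.$$
*Write $x=tu$ and $y=\tau p$, where $t,\tau\ge0$ and $u,p$ are unit vectors at angle $\gamma\in[0,\pi]$. Put $m_k=\int_0^1\xi^k$ and $\lambda=h_1/\|Ap\|$. Then*

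$$\begin{aligned}\|Ay\|\le{}&\delta\Big[\tau^2+2m_1\tau t|\cos\gamma|+m_2t^2\cos^2\gamma+\frac{m_2t^2\sin^2\gamma+2m_1t\lambda\sin\gamma+\lambda^2}{1-\delta^2}\Big]^{1/2}\\&+t\sqrt{\frac{m_2(\Lambda^2-\delta^2)}{1-\delta^2}}.\end{aligned}\tag{2.4}$$

*Proof.* The rank assertion follows from $\|Qz\|\ge(1-\delta)\|z\|$. We may assume $y=\tau p\ne0$. Put $\alpha=\|Ap\|\ge1$, $a=Ap/\alpha$ and $b=Qp$. The normal equations $Q^T(Qy-w+r)=0$ give

$$\tau\|b\|^2=\langle b,w-r\rangle.\tag{2.5}$$

(a) Let $\zeta=\alpha b/\|b\|^2$, so that $\|Ay\|=\langle\zeta,w-r\rangle$. Expanding squares shows that $\|b/\alpha-a\|\le\delta$ is equivalent to $\|(1-\delta^2)\zeta-a\|\le\delta$. Hence $(1-\delta^2)\zeta=a+\delta v$ with $\|v\|\le1$. By concavity of the square root,
$$\|a+\delta v\|\le1+\delta-\frac{\delta(1-\langle v,a\rangle)}{1+\delta}.$$
With $\eta=\eta(\delta)$, it follows that
$$(1-\delta^2)\|Ay\|\le\kappa\delta^2(1+\delta)-\delta\eta+\delta\langle v,\eta a-r\rangle.$$
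Since $a\perp r$, we have $\|\eta a-r\|=\sqrt{\eta^2+h_1^2}$, which proves (a).

(b) Let $\hat b=b/\|b\|$. Let $e_1$ be the component of $(Q-A)p$ along $\hat b$, and let $e_2$ be the length of its orthogonal part. The part of $Ap$ orthogonal to $\hat b$ also has length $e_2$, and $\langle Ap,b\rangle>0$. Therefore
$$\|b\|=\sqrt{\alpha^2-e_2^2}+e_1,\qquad|\langle\hat b,r\rangle|\le\lambda e_2,$$
where the second relation uses $r\perp Ap$. By (2.5) and $\alpha\ge1$,

$$\|Ay\|\sqrt{1-e_2^2}\le\langle\hat b,w\rangle-\tau e_1+\lambda e_2.\tag{2.6}$$

Define $g(s)=\langle\hat b,G(s)p\rangle$ and $k(s)=\sqrt{\Lambda^2-g(s)^2}$. Decomposing $Gp$ along $\hat b$, and $G^T\hat b$ along $p$, gives
$$\int_0^1g=e_1,\qquad\int_0^1k\ge e_2,\qquad\langle\hat b,Gu\rangle\le g\cos\gamma+k\sin\gamma.$$

In $L^2([0,1];\mathbb R^2)$, consider $v=(g,k)$ and the constant function $e=(e_1,e_2)$. We have $\|e\|\le\delta\le\Lambda=\|v\|$ and $\langle v-e,e\rangle\ge0$. Choose $\tilde v=(\tilde g,\tilde k)$ on the segment from $e$ to $v$ with $\|\tilde v\|=\delta$. Then $\langle v-\tilde v,\tilde v\rangle\ge0$, and
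$$\|v-\tilde v\|^2\le\Lambda^2-\delta^2,\qquad\int_0^1\tilde g=e_1,\qquad\int_0^1\tilde k\ge e_2.$$
So the right side of (2.6) is at most

$$\langle\tilde g,t\xi\cos\gamma-\tau\rangle+\langle\tilde k,t\xi\sin\gamma+\lambda\rangle+t\sqrt{m_2(\Lambda^2-\delta^2)}.\tag{2.7}$$

Put $Z=(1-\|\tilde k\|^2)^{1/2}$. Then $\sqrt{1-\delta^2}\le Z\le\sqrt{1-e_2^2}$ and $\|\tilde g\|^2+(1-\delta^2)\|\tilde k\|^2=\delta^2Z^2$. By the Cauchy–Schwarz inequality, the first two terms of (2.7) sum to at most
$$\delta Z\Big[\|t\xi\cos\gamma-\tau\|^2+\frac{\|t\xi\sin\gamma+\lambda\|^2}{1-\delta^2}\Big]^{1/2}.$$
The left side of (2.6) is at least $Z\|Ay\|$. Dividing by $Z$ and expanding gives (2.4). ∎

The next lemma uses the fact that two directions far from parallel cannot both be close to the lowest singular direction.

**Lemma 2.2.** *Let $i\ge2$, $\mu\ge1$ and $h_2=h_1/\mu$. Let $S$ be the symmetric matrix that fixes a unit vector $v_1$ and multiplies $v_1^\perp$ by $\sqrt\mu$. If $u,p$ are unit vectors at angle $\gamma$ and $\Pi\ge\|Su\|\|Sp\|$, then for $t\ge0$*

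$$\frac{h_1^2}{\Pi^2}+\frac{h_1t\sin\gamma}\Pi\le W(t).\tag{2.8}$$

*Proof.* We may take $\Pi=\|Su\|\|Sp\|$. Put $\tilde u=u/\|Su\|$ and $\tilde p=p/\|Sp\|$. Then $\|\tilde u\|^2=\langle S\tilde u,S^{-1}\tilde u\rangle\le\|S^{-1}\tilde u\|$, and likewise for $\tilde p$. Thus
$$\Pi^{-2}\le\tfrac12\big(\|S^{-1}\tilde u\|^2+\|S^{-1}\tilde p\|^2\big).$$

The matrix $N=WS^2-h_1^2S^{-2}$ is positive semidefinite. Its two smallest eigenvalues are $W-h_1^2$ and $\mu(W-h_2^2)$, whose product is $h_1^2t^2$ by (2.1). Hence $N^{1/2}$ multiplies areas of parallelograms by at least $h_1t$. The vectors $\tilde u,\tilde p$ span the area $\sin\gamma/\Pi$, so
$$W-\frac{h_1^2}{\Pi^2}\ge\frac{\langle N\tilde u,\tilde u\rangle+\langle N\tilde p,\tilde p\rangle}2\ge\|N^{1/2}\tilde u\|\|N^{1/2}\tilde p\|\ge\frac{h_1t\sin\gamma}\Pi.\qquad∎$$

For $i=1$, estimate (2.8) holds for all $\Pi\ge1$, since $\sin\gamma=0$.

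We come to the main result. A quotient with denominator $\nu=0$ is read as $+\infty$.

**Theorem 2.3.** *Suppose that the conditions $(G)$ hold. Let $x_0\in\Omega$ satisfy $t_0=\beta L_0\|x_0-x^*\|<\rho$, and put $T=t_0q(t_0)$. Suppose that $\Omega$ contains the ellipsoid*
$$\{x:\beta^2L_0\|A(x-x^*)\|\le T\},$$
*which is the case if $U(x^*,\rho_*/(\beta L_0))\subseteq\Omega$. Then the Gauss–Newton sequence is well defined and converges to $x^*$. We have $\varphi(T)<1$, and the errors $t_n=\beta L_0\|x_n-x^*\|$ satisfy*

$$t_n\le\beta^2L_0\|A(x_n-x^*)\|\le\varphi(T)^{n-1}T,\qquad t_n\le q(t_{n-1})t_{n-1}\qquad(n\ge1).\tag{2.9}$$

*Moreover,*

$$\rho\ge\frac{\varepsilon_1}{1+\kappa},\qquad\rho\ge\frac14\min\Big\{\sqrt{\varepsilon_1\varepsilon_2},\frac{\varepsilon_1}\nu\Big\}.\tag{2.10}$$

*If $L=L_0$, then*

$$\rho\ge\tfrac23\sqrt{\varepsilon_1\varepsilon_2},\qquad\text{and}\qquad\rho\ge(2-o(1))\sqrt{\varepsilon_1\varepsilon_2}\ \text{ as }h_2\to1.\tag{2.11}$$

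*Proof.* **Convergence.** Let $x=tu\in\Omega$, with $\|u\|=1$ and $0<t<1$, and let $y=\tau p$ be its successor. By $(g_4)$, the map $s\mapsto F'(sx)$ is Lipschitz on $[0,1]$, and its derivative satisfies $\|G(s)\|\le\ell t$ almost everywhere. Integration by parts gives
$$w=\int_0^1(F'(x)-F'(sx))x\,ds=\int_0^1sG(s)x\,ds.$$
The first integral has norm at most $3t^2/2$ by $(g_3)$, and the second at most $\ell t^2/2$. Lemma 2.1(a) with $\delta=t$ yields

$$\|y\|\le\|Ay\|\le q(t)t\le q(t)\|Ax\|.\tag{2.12}$$

Suppose now that $\psi(t)<1$, so that $t^2<3/7$. Apply Lemma 2.1(b) with $\delta=t$, $\Lambda=\ell t$, $m_1=1/2$ and $m_2=1/3$. Put
$$z=\|Ay\|/\|Ax\|,\qquad\bar z=\max\{1,z\},\qquad\Pi=\|Au\|\|Ap\|.$$
Then $\tau/\|Au\|\le\bar zt$ and $\lambda/\|Au\|=h_1/\Pi$. Estimate (2.8) applies, with $\mu=\sigma_2^2$ and $v_1$ a right singular vector for $\sigma_1$. Also,
$$1+|\cos\gamma|+\frac{\cos^2\gamma}3+\frac{\sin^2\gamma}{3(1-t^2)}\le\frac{19}{12}+|\cos\gamma|-\frac{\cos^2\gamma}4\le\frac73.$$
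Dividing (2.4) by $t\|Au\|$, we therefore get $z\le\bar z\psi(t)$. This forces $z<1$, and then $z\le\psi(t)$. Together with (2.12), we have shown that
$$\|Ay\|\le\varphi(\|x\|)\|Ax\|\qquad\text{if }\|x\|<\rho_*.$$

By (2.12), $\|Ax_1\|\le T<\rho_*$. Since $\|x\|\le\|Ax\|$, induction keeps all subsequent iterates in the ellipsoid and proves (2.9).

**Two tools for estimating $\rho$.** By (2.2),

$$\rho\ge t\quad\text{if }q(t)\le1,\ \text{ or if }tq(t)\le s\text{ for some }s\text{ with }\psi(s)\le1.\tag{2.13}$$

Next, for $0\le a\le1$,

$$W(s)\le1-(1-a)\varepsilon_1\qquad\text{if }s\le2a\sqrt{\varepsilon_1\varepsilon_2}.\tag{2.14}$$

Indeed, $V=h_1^2+a(1-h_1^2)$ satisfies
$$(V-h_1^2)(V-h_2^2)\ge a^2(1-h_1^2)(1-h_2^2)\ge4a^2h_1h_2\varepsilon_1\varepsilon_2,$$
so $W(s)\le V\le1-(1-a)\varepsilon_1$. We shall combine this with the inequality $X/(1-s^2)\le X+s^2$, valid for $X\le1-s^2$.

**Proof of (2.10).** The first bound follows from (2.3) and (2.13). It implies the second if $\nu=1$, since $\kappa\le3/2$.

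Let $\nu<1$, denote the minimum in (2.10) by $d$, and put $s=d/3$. Then $s^2\le\varepsilon_1/9$, and (2.14) with $a=1/6$ gives
$$\psi(s)\le\sqrt{1-\tfrac56\varepsilon_1+\tfrac{10}{27}\varepsilon_1}+\frac{\varepsilon_1}{\sqrt{24}}\le1-\Big(\frac{25}{108}-\frac1{\sqrt{24}}\Big)\varepsilon_1<1.$$
For $t=d/4$ we have $h_1\le1-t^2$. Since $\kappa\le1$, (2.3) gives $q(t)\le4/3$. Now apply (2.13).

**Proof of (2.11).** Here $\kappa=1/2$. First let $h_1\le1/2$, and put $t=\frac23\sqrt{\varepsilon_1}\in[\sqrt2/3,2/3]$ and $D=(1+t)(1-\frac32t)$. The inequality $q(t)\le1$ is equivalent to $h_1^2\le D^2+2D\eta$. Since $h_1=1-\frac94t^2$,
$$D^2+2D\eta-h_1^2=t\big(1-\tfrac32t\big)\big(\tfrac{15}8t^2+\tfrac54t-1\big).$$
The last factor is at least $(5\sqrt2-7)/12>0$. Thus $\rho\ge t\ge\frac23\sqrt{\varepsilon_1\varepsilon_2}$.

Next let $h_1>1/2$, and put $t=\frac23\sqrt{\varepsilon_1\varepsilon_2}$ and $s=\sqrt{0.54\,\varepsilon_1\varepsilon_2}$. Since $h_1\le1-\frac94t^2$, (2.3) gives
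$$q(t)\le1+\frac{t/2-3t^2/4}{1-t^2}\le1.1,$$
because $0.65t^2-0.5t+0.1>0$. Hence $tq(t)\le s$. For $V=(1-s^2)(1-\frac73s^2)$, using $\varepsilon_1\le1/2$ and $\varepsilon_2\le1$, we have
$$\begin{aligned}V-h_1^2&\ge\varepsilon_1(2-\varepsilon_1-1.8\varepsilon_2+0.68\varepsilon_1\varepsilon_2^2)\ge\varepsilon_1(1.5-1.8\varepsilon_2+0.34\varepsilon_2^2)\ge\varepsilon_1h_2,\\V-h_2^2&\ge\varepsilon_2(2-\varepsilon_2-1.8\varepsilon_1+0.68\varepsilon_1^2\varepsilon_2)\ge\varepsilon_2(1-1.8\varepsilon_1+0.68\varepsilon_1^2)\ge0.54\,\varepsilon_2h_1.\end{aligned}$$
The final inequalities in these two lines reduce to $0.5-0.8\varepsilon_2+0.34\varepsilon_2^2\ge0$ and $(1-2\varepsilon_1)(0.46-0.34\varepsilon_1)\ge0$. Multiplying the two lines shows that $V\ge W(s)$, that is, $\psi(s)\le1$. So $\rho\ge t$ by (2.13).

Finally, fix $a\in(0,1)$ and put $s=2a\sqrt{\varepsilon_1\varepsilon_2}$. If $\varepsilon_2$ is small enough in terms of $a$, then (2.14) and (2.3) give
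$$\psi(s)^2\le1-\varepsilon_1\big(1-a-\tfrac{40}3\varepsilon_2\big)<1,\qquad q(as)\le1+\frac{s}{2(1-s)}\le\frac1a.$$
Hence $\rho\ge2a^2\sqrt{\varepsilon_1\varepsilon_2}$, which completes the proof. ∎

The location of the solution is described by the following result.

**Proposition 2.4.** *Under $(g_1)$–$(g_3)$ and $(g_5)$, the point $x^*$ is the unique minimizer of $\|F\|$ over $\Omega\cap U(x^*,2\sqrt{\varepsilon_1}/(\beta L_0))$.*

*Proof.* For $t=\|x\|$, we have $\|F(x)\|\ge\|r+Ax\|-t^2/2\ge\sqrt{h_1^2+t^2}-t^2/2$. This exceeds $h_1$ when $0<t^2<4\varepsilon_1$. ∎

**Remark 2.1.** (a) In our units, (1.3) equals $(1-\sqrt2h_1)/(1+\ell/2)$, which is at most $\varepsilon_1/(1+\kappa)$. For $t_0<\varepsilon_1/(1+\kappa)$ we have $T\le t_0$, and the Euclidean errors decrease. On that ball, (2.3) and (2.9) give the conclusions of [3, Theorem 5.3] with $\sqrt2$ replaced by $1$, including quadratic convergence for $c=0$.

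(b) Bounding the remainder by the center condition alone is a known device; see [11]. The norm $\|A\cdot\|$ underlies the classical description of the asymptotic rate by curvature [8]. Here it is used to estimate the radius.

## 3 Optimality of the radius for the Gauss–Newton method

Fix $x^*$, $A$, $r\ne0$ and $0<L_0\le L$ satisfying $(g_2)$ and $(g_5)$. Consider all maps $F$ satisfying $(G)$ on $\Omega=\mathbb R^i$ with these data. Let $R$ be the supremum of the numbers $t$ such that, for each such map, the Gauss–Newton method converges to $x^*$ from every point of $U(x^*,t/(\beta L_0))$. Theorem 2.3 gives $R\ge\rho$.

As in the zero residual case [6, 10], upper bounds come from cycles of length two.

**Theorem 3.1.** *For all such data,*

$$R\le\min\Big\{2\sqrt{\varepsilon_1\varepsilon_2},\ \frac23\sqrt{1-h_1^2},\ \frac{5\varepsilon_1}\nu\Big\}.\tag{3.1}$$

*Consequently $\rho\le R\le20\rho$. If $L=L_0$, then*

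$$\tfrac23\sqrt{(1-h_1)(1-h_2)}\le\rho\le R\le2\sqrt{(1-h_1)(1-h_2)},\tag{3.2}$$

*and neither constant can be improved as a bound for $R$ valid for all data.*

*Proof.* Choose orthonormal singular vectors with $Av_k=\sigma_ka_k$.

**A cycle on a line.** Let $t=\min\{\frac23\sqrt{1-h_1^2},5\varepsilon_1/\nu\}$. Identify $\operatorname{span}(a_1,r)$ with $\mathbb C$ so that $a_1=1$ and $r=\mathbf ih_1$, where $\mathbf i^2=-1$. For $|\omega|=1$, define $N(0)=0$ and
$$N(s)=\frac{\omega s^2(s/t)^{\mathbf i\nu}}{2+\mathbf i\nu},\qquad N(-s)=-\overline{N(s)}\qquad(s>0).$$
Then $|N'(s)|=|s|$, and $|N''(s)|=\sqrt{1+\nu^2}\le\ell$ for $s\ne0$. So
$$F(x)=r+Ax+N(\langle x,v_1\rangle)$$
satisfies $(G)$. The vectors $a_k$, $k\ge2$, are orthogonal to the complex plane just chosen. Hence the Gauss–Newton map preserves the line $\mathbb Rv_1$, and by symmetry it is odd there.

Put $b=1+t\omega\ne0$. The point $tv_1$ is sent to $-tv_1$ exactly when $\operatorname{Re}[\bar b(2tb-F(tv_1))]=0$. Write $2-1/(2+\mathbf i\nu)=k+\mathbf ik'$, so that $k\ge3/2$ and $k'\ge\nu/5$. The condition becomes
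$$1+kt^2+\operatorname{Re}\big[\omega\big((1+k)t+\mathbf i(h_1+k't)\big)\big]=0.$$
It has a solution with $|\omega|=1$ if and only if
$$(1-t^2)(1-k^2t^2)\le(h_1+k't)^2.$$
If $t=\frac23\sqrt{1-h_1^2}$, the left side is at most $h_1^2$. If $t=5\varepsilon_1/\nu$, the right side is at least $1$. So the cycle exists and $R\le t$. Since $t<\sqrt{\varepsilon_1}$, this also gives the first bound in (3.1) when $\varepsilon_2\ge1/4$.

**A cycle in a plane.** Let $\varepsilon_2<1/4$. Then $i\ge2$ and $\mu=\sigma_2^2=h_1/h_2<4/3$. Choose $\theta_0\in(0,\pi/4]$ such that $C=\cos\theta_0$ and $S=\sin\theta_0$ satisfy $\varepsilon_1C^2=\mu\varepsilon_2S^2$. Put
$$u=Cv_1+Sv_2,\quad p=-Cv_1+Sv_2,\quad\alpha=\|Ap\|,\quad a=Ap/\alpha,\quad m=\|A^Ta\|.$$
Then $1\le\alpha\le\sqrt\mu$ and $\alpha^2m^2=\alpha^4+(\mu-1)^2C^2S^2$. Consider
$$\Psi(t)=\alpha\sqrt{m^2-t^2}-\frac{(3\mu-1)CS}{2\alpha}t-h_1,\qquad t^*=2\sqrt{\varepsilon_1\varepsilon_2}<\tfrac12.$$

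Clearly $\Psi(0)>0$. Since
$$(\mu-1)CS\le\mu\varepsilon_2S=C\sqrt{\mu\varepsilon_1\varepsilon_2}<\alpha t^*,$$
the first term of $\Psi(t^*)$ is less than $\alpha^2$. Furthermore,
$$\alpha^2-h_1=\varepsilon_1C^2+\mu\varepsilon_2S^2=\sqrt\mu\,CSt^*\le\frac{(3\mu-1)CS}{2\alpha}t^*.$$
Thus $\Psi(t^*)<0$. Fix a zero $t\in(0,t^*)$ of $\Psi$.

The vectors $e=A^Ta/m$ and $e'=(\mu Sv_1+Cv_2)/(\alpha m)$ form an orthonormal basis of $\operatorname{span}(v_1,v_2)$. With $\vartheta=\arcsin(t/m)$ and $\hat r=r/h_1$, put
$$g=\cos\vartheta\,e+\sin\vartheta\,e',\qquad f=-\sin\vartheta\,e+\cos\vartheta\,e',\qquad H=af^T-\hat rg^T.$$
The matrix $H$ is an isometry on that plane. Suppose for the moment that

$$F(tu)=r+tAu+\tfrac12t^2Hu,\qquad F'(tu)=B:=A+tH.\tag{3.3}$$

For $z=p-u/2$, we then have
$$F(tu)+B(tp-tu)=t(\alpha+t\langle f,z\rangle)a+(h_1-t^2\langle g,z\rangle)\hat r.$$
Now $B^Ta=m\cos\vartheta\,g$ and $B^T\hat r=-tg$. Applying $B^T$ gives
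$$t\big(\alpha m\cos\vartheta+tm\langle e',z\rangle-h_1\big)g=t\Psi(t)g=0.$$
As $t<1$, the matrix $B$ has full rank, so the method sends $tu$ to $tp$.

It remains to realize (3.3) and its mirror image by one admissible map. Let $J$ and $J_0$ be the reflections reversing $a_1$ and $v_1$, respectively, and let $u^\perp=-Sv_1+Cv_2$. We choose a $2\pi$-periodic $C^1$ curve $\Phi$ on the unit sphere of $\mathbb R^j$, with $\|\Phi'\|\le2$, such that
$$(\Phi,\Phi')(\theta_0)=(Hu,2Hu^\perp),\qquad(\Phi,\Phi')(\pi-\theta_0)=(JHu,-2JHu^\perp).$$

To see that it exists, note that $Hu\in\operatorname{span}(a,\hat r)$, which does not contain $a_1$ because $S>0$. So the spherical distance from $Hu$ to $JHu$ is less than $\pi$, whereas both parameter intervals between the prescribed points have length at least $\pi/2$. On each interval, decelerate from the initial velocity to rest in a short time, and accelerate from rest to the final velocity in a short time. If these times are small enough, the two resting points can be joined in the remaining time along a geodesic, with speed at most $2$ and zero velocity at both ends.

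Let $(s,\theta)$ be the polar coordinates of the projection of $x$ on $\operatorname{span}(v_1,v_2)$, with polar frame $e_s,e_\theta$. Define
$$F(x)=r+Ax+\tfrac12s^2\Phi(\theta).$$
Then
$$F'(x)-A=s\big(\Phi e_s^T+\tfrac12\Phi'e_\theta^T\big).$$
This is continuous and positively homogeneous of degree one. Its norm is $s\le\|x\|$, because $\Phi\perp\Phi'$. Therefore $(G)$ holds, even with $L=L_0$. Moreover (3.3) holds, $F(tp)=JF(tu)$, and $F'(tp)=JF'(tu)J_0$. Hence the method interchanges $tu$ and $tp$, which proves (3.1).

The bounds $R\le20\rho$ and (3.2) follow from (2.10) and (2.11). The constant $2/3$ is sharp by (3.1) as $h_1\to0$. The constant $2$ is sharp by (2.11) as $h_2\to1$. ∎

**Remark 3.1.** (a) Both cycles lie inside the ball of Proposition 2.4. On restricting $\Omega$ to that ball, $x^*$ becomes the unique global solution of (1.1) in both examples.

(b) Let $i\ge2$ and $c>0$. Taking $\sigma_2=\sigma_1$ in (3.1) shows that any radius valid under $(G)$ and depending only on $\beta,c,L_0,L$ is at most $2\varepsilon_1/(\beta L_0)$. For $L=L_0$, the ratio of our radius to this bound is at least
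$$\frac13\sqrt{\frac{1-\sigma_1^2/\sigma_2^2}{1-h_1}}.$$
For fixed $\sigma_2/\sigma_1>1$, this is unbounded as $h_1\to1$. For fixed $L/L_0>1$, the last bound in (3.1) shows that no unbounded gain of this kind is possible.

(c) For example, take $L=L_0$, $\sigma_2=2\sigma_1$ and $h_1=0.99$. Then (1.3) does not apply, and the bound in (b) is $0.02$ in our units. Evaluation gives $\psi(0.074)<1$ and $0.071\,q(0.071)<0.074$. Thus $0.071<\rho\le R<0.095$.

(d) The optimality of (1.3) for $L=L_0$ is established in [6, Lemma 16 of the arXiv version] by an example with $c=0$. By (2.10), it does not extend to $c>0$.

## 4 Local convergence for the Secant, three-point and Kurchatov methods

A divided difference satisfies $[x,y;F](x-y)=F(x)-F(y)$. For the two-point methods, set $x_{-2}=x_{-1}$. We treat the three methods together under the conditions $(D)$, in which $\bar r,K_0,K>0$:

$(d_1)$ Conditions $(g_1)$ and $(g_2)$ hold, and $U(x^*,\bar r)\subseteq\Omega$.

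$(d_2)$ $\|[x,x^*;F]-A\|\le K_0\|x-x^*\|$ for $x\in U(x^*,\bar r)$.

$(d_3)$ Whenever $x_n,x_{n-1},x_{n-2}\in U(x^*,\bar r)$, the matrix $Q_n$ is defined and
$$\|Q_n-[x_n,x^*;F]\|\le K\max_{0\le k\le2}\|x_{n-k}-x^*\|.$$

$(d_4)$ $c\beta^2(K_0+K)<1$.

For the Secant method, $(d_2)$ and $(d_3)$ follow from condition $(s_4)$ of [3], imposed on $U(x^*,\bar r)$. For the other two methods, they follow from the estimates in [3, Sections 3 and 4], with the constant $K$ used there replaced by $K+4M\bar r$. Here $M$ is the second order constant of [3], and the Kurchatov method also requires $U(x^*,3\bar r)\subseteq\Omega$.

In this section, put
$$L_0=K_0+K,\quad\kappa=\frac K{L_0},\quad h_1=c\beta^2L_0,\quad h_2=c\Big(\frac K{\sigma_1^2}+\frac{K_0}{\sigma_2^2}\Big),\quad\varepsilon_k=1-h_k.$$
Define $q,W,\varphi,\rho_*,\rho$ as in Section 2, but with
$$\psi(t)=\Big[(1+2\kappa)t^2+\frac{\kappa t^2+W(2\kappa t)}{1-t^2}\Big]^{1/2}.$$

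**Theorem 4.1.** *Suppose that the conditions $(D)$ hold, and that*
$$t_0=\beta L_0\max_{0\le k\le2}\|x_{-k}-x^*\|<\rho,\qquad T=\max\{t_0,t_0q(t_0)\}<\beta L_0\bar r.$$
*Then the sequence (1.2) is well defined and converges to $x^*$. We have $\varphi(T)<1$ and*
$$\beta L_0\|x_n-x^*\|\le T\varphi(T)^{\lfloor(n-1)/3\rfloor}\qquad(n\ge1).$$
*Moreover, $\rho\ge\max\{\varepsilon_1/(1+\kappa),\frac14\sqrt{\varepsilon_1\varepsilon_2}\}$.*

*Proof.* Normalize as before, so that $K=\kappa$ and $K_0=1-\kappa$. Suppose that $\|x_n\|,\|x_{n-1}\|,\|x_{n-2}\|\le s$, where $0<s\le T$. Put $P=[x_n,0;F]-A$ and $D=Q_n-[x_n,0;F]$. Then $w=Dx_n$, and Lemma 2.1(a) gives

$$\|Ax_{n+1}\|\le sq(s).\tag{4.1}$$

Suppose also that $\|Ax_n\|\le s$, and write $x_n=tu$ and $x_{n+1}=\tau p$ as in Lemma 2.1. Put
$$\delta=\Lambda=s\Big(\kappa+\frac{1-\kappa}{\|Au\|}\Big),\qquad m=\frac{\kappa s}\delta\in(0,1).$$
Lemma 2.1(b) applies with $(G,\xi)=(D/m,1)$ on $[0,m]$ and $(G,\xi)=(P/(1-m),0)$ on $(m,1]$. Here $m_1=m_2=m$, $t\le\delta\le s$ and $\delta^2m\le\kappa s^2$. With $z=\|Ax_{n+1}\|/s$, $\bar z=\max\{1,z\}$ and $\Pi=\|Ap\|s/\delta$, we obtain

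$$z^2\le\bar z^2\Big[(1+2\kappa)s^2+\frac{\kappa s^2+2\kappa sh_1\sin\gamma/\Pi+h_1^2/\Pi^2}{1-s^2}\Big].\tag{4.2}$$

We check that Lemma 2.2 applies when $i\ge2$. The function $\chi(X)=X/(\kappa X+1-\kappa)$ is increasing and concave, with $\chi(1)=1$. Take $\mu=\chi(\sigma_2^2)\le\sigma_2^2$, so that $h_2=h_1/\mu$. With $S$ as in that lemma, $\|Ap\|\ge\|Sp\|$. Convexity of the square and concavity of $\chi$ give
$$(s/\delta)^2\ge\chi(\|Au\|^2)\ge\langle u,v_1\rangle^2+\mu(1-\langle u,v_1\rangle^2)=\|Su\|^2.$$
Thus (2.8) and (4.2) yield $z\le\bar z\psi(s)$. As $s\le T<\rho_*$, combining this with (4.1) gives $\|Ax_{n+1}\|\le\varphi(s)s$.

Let $T_n=\max\{\|Ax_n\|,\|x_{n-1}\|,\|x_{n-2}\|\}$. If $T_n=0$, the sequence stays at $0$. By (4.1), $T_1\le T$. Induction gives $T_{n+1}\le T_n$ and $T_{n+3}\le\varphi(T)T_n$ for $n\ge1$, which proves the error estimate.

The first bound for $\rho$ follows from (2.3) and (2.13). For $s=\frac13\sqrt{\varepsilon_1\varepsilon_2}$, estimate (2.14) gives $W(2\kappa s)\le1-\frac23\varepsilon_1$. Hence
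$$\psi(s)^2\le5s^2+1-\tfrac23\varepsilon_1<1.$$
Since $q(3s/4)\le4/3$ by (2.3), the second bound follows from (2.13). ∎

**Remark 4.1.** The radii in [3, Theorems 2.1, 3.1 and 4.1], which refine [9], involve a bound for $\|A\|$, as does the radius in [2]. They tend to zero as $\|A\|\to\infty$ with the other constants fixed, whereas the radius of Theorem 4.1 is at least $\min\{\bar r,\varepsilon_1/(\beta(K_0+2K))\}$. We do not claim optimality for these three methods.
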